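# Variant Specific Vaccine Effects Are Identified by Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons of vaccine protection across pathogen variants rest on the premise that the variant a person encounters is unrelated to that person's unmeasured characteristics. We show that transmission itself creates this balance. We study a single epidemic in a finite population, where vaccination may be arbitrarily confounded and the variants may be seeded in different groups. We assume that the variants are proportionally infectious to unvaccinated hosts, and that contact preferences ignore the variant carried and vary by at most a finite factor $B$. Among cases whose last $m$ ancestors were unvaccinated and infected on the same dates, the log odds ratio is then within $4\operatorname{artanh}(\tau^m)$ of the log challenge subtype effect, where $\tau=(B-1)/(B+1)$, up to an explicit sampling error. Hence every finite $B$ gives point identification, and $B$ need not be known. No estimator improves on this constant, and the rate obtained when links are lost to tracing is minimax up to a logarithm. We also give conditions under which a trial needs no tracing, and under which the same effect determines the overall effect of mass vaccination on competition between the variants.

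## 1. Introduction

A vaccine may protect against one variant of a pathogen better than against another. Sieve analysis looks for such differences by comparing the variants found in vaccinated and unvaccinated cases (Gilbert et al., 1998). Its conclusions influence which strains go into the next vaccine.

Perényi and Stensrud (2024) gave this comparison a causal target. Their *challenge subtype effect* is the ratio, across two variants, of the vaccine's relative risks under controlled exposure. They identify it from iid data without measuring exposure, using two homogeneity conditions. The *exposure ratio* condition, their Assumption 10, says that the odds of meeting variant 1 rather than variant 2 are the same in every unmeasured stratum. The *scaled new infection* condition, their Assumption 11, says that the per-exposure risks of the variants are proportional across strata in each arm.

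They point out that the first condition can fail when the variants circulate in different places. Other methods face the same difficulty. The classical interpretation of sieve analysis restricts the distribution of exposure (Gilbert, 2001). Comparisons with non-vaccine infections require equal confounding of the two outcomes (Broome et al., 1980; Ashby et al., 2025). The alternatives are to measure the confounders (van der Laan and Gilbert, 2023), to find proxies for them (Li et al., 2024), or to bound their influence and accept an interval that does not shrink (Rosenbaum, 2002).

These approaches treat exposure as external to the study. But the variant to which a person is exposed was acquired by someone else, who acquired it from someone else. Each transmission averages over sources, and so erases part of the association between variant and host. Differential protection of the ancestors can rebuild the association, and conditioning on their vaccination status prevents this.

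In this article we turn that observation into an identification result. We replace the exposure ratio condition by a finite bound on contact preferences, and we drop the scaling condition in the vaccinated. The challenge subtype effect can then be estimated consistently from one epidemic, without randomization or measured confounders (Theorem 1). We determine the exact worst-case error when chains have limited length (Theorem 2). We then study analyses that use no tracing, and the consequences of a rollout.

The forgetting mechanism is classical. It is the contraction of positive matrices (Birkhoff, 1957), which underlies weak ergodicity in demography (Cohen, 1979) and the stability of filters and their particle approximations (Atar and Zeitouni, 1997; Le Gland and Oudjane, 2004). Similar ideas appear in the strong migration limit of population genetics (Nagylaki, 1980) and in respondent-driven sampling (Heckathorn, 1997). In vaccine studies, contagion has mainly been examined as a source of bias (Eck et al., 2022). To our knowledge, it has not been shown to remove unmeasured confounding of variant specific effects.

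### 1.1. Two motivating studies

In the RV144 HIV trial, efficacy appeared to depend on the viral sequence at two envelope positions (Rolland et al., 2012). The trial's infections were a small part of the surrounding epidemic, so nearly all their ancestors were unvaccinated. Section 5 concerns this situation.

Kustin et al. (2021) compared SARS-CoV-2 variants in vaccinated and unvaccinated cases during the rollout in Israel. Here uptake was not randomized, and vaccinees could be a substantial part of transmission. Section 4 shows what transmission chains add in this situation. Large transmission trees have been reconstructed in practice (Hjorleifsson et al., 2022).

## 2. Data structure and preliminary assumptions

Consider individuals $i=1,\dots,n$ followed over intervals $k=0,\dots,K$. Let $\mathcal F_k$ contain everything, measured or not, that is determined by the end of interval $k$, and put $\mathcal F_{-1}=\mathcal F_0$. The vaccination status $A_{ik}\in\{0,1\}$ during interval $k$ is $\mathcal F_{k-1}$-measurable and otherwise arbitrary.

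A *case* is an infection registered by surveillance. Each individual becomes a case at most once; a person at risk of reinfection receives a new index. Case $l$ has a date $T_l$, a status $A_l=A_{lT_l}$ and a variant $J_l\in\{1,2\}$.

An exposure to a case is *traceable* if a resulting infection would be registered together with its source. Write $E_{ik}=l$ if $i$ is at risk and has a traceable exposure to an earlier case $l$ in interval $k$, and $E_{ik}=0$ otherwise. Intervals are short enough that a person with a traceable exposure has no second exposure in the same interval.

We assume nothing about untraceable exposures. The analyst may place importations, household contacts and steady partnerships in that class.

Let $Y_{ik}^{a,j}$ indicate whether $i$ would be infected in interval $k$ under status $a$ and a traceable exposure to variant $j$. Put
$$p_{ik}(a,j)=\mathbb P(Y_{ik}^{a,j}=1\mid\mathcal F_{k-1}).$$

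**Assumption 1** (Transmission).

- **1a.** Given $\mathcal F_{k-1}$, the vectors $(E_{ik},(Y_{ik}^{a,j})_{a,j})$ are independent across $i$, and $E_{ik}$ is independent of each $Y_{ik}^{a,j}$.
- **1b.** If $E_{ik}=l$, then $i$ becomes a case in interval $k$ exactly when $Y_{ik}^{A_{ik},J_l}=1$, and in that event $J_i=J_l$.

The conditioning set contains all latent variables and the whole past. Assumption 1 therefore allows both unmeasured confounding and interference.

**Assumption 2** (Scaled infection). There are constants $\gamma_{a,k}>0$ such that, for all individuals at risk,

- **2a.** $p_{ik}(0,1)=\gamma_{0,k}\,p_{ik}(0,2)>0$;
- **2b.** $p_{ik}(1,1)=\gamma_{1,k}\,p_{ik}(1,2)$.

This is the scaled new infection condition. Our main result needs only 2a, which leaves the response to vaccination unrestricted.

**Assumption 3** (Bounded, variant-blind contacts). There is a finite $B>1$ such that, for every case $l$ with $T_l<k$,
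$$\mathbb P(E_{ik}=l\mid\mathcal F_{k-1})=e_{ik}\;c_{ik}(l,T_l)\;\eta_k(T_l,A_l,J_l).\tag{1}$$
Here $e_{ik}\ge0$ is $\mathcal F_{k-1}$-measurable, $c_{ik}(l,t)\in[1,B]$ is $\mathcal F_{t-1}$-measurable, and $\eta_k\ge 0$ is a fixed function.

All three factors are unknown.

- The exposure level $e_{ik}$ may respond in any way to vaccination and to the epidemic so far.
- The function $\eta_k$ lets the variants differ in transmissibility, in generation interval and in the vaccine's effect on infectiousness.
- The weight $c_{ik}(l,t)$ describes assortative mixing and the unmeasured infectiousness of $l$. It is set before $l$ is infected, which is the meaning of "variant-blind".

Assumption 3 covers proportionate and assortative mixing between any number of latent types, provided the contact rates are bounded above and below. It allows the odds of exposure to variant 1 to differ between two people by a factor of up to $B^2$. Throughout we write
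$$\tau=\frac{B-1}{B+1},\qquad b_m=4\operatorname{artanh}(\tau^m).$$

## 3. Estimands

**Definition 1** (Challenge subtype effect). For weights $w_i\ge0$,
$$CSE_k(w)=\frac{\sum_iw_i\,p_{ik}(1,1)}{\sum_iw_i\,p_{ik}(0,1)}\Bigg/\frac{\sum_iw_i\,p_{ik}(1,2)}{\sum_iw_i\,p_{ik}(0,2)}.$$

All four risks refer to the same weighted population. Under 2a and 2b the weights are irrelevant and $CSE_k=\gamma_{1,k}/\gamma_{0,k}$, as in Corollary 1 of Perényi and Stensrud (2024). We then write $\delta_k=\log CSE_k$.

**Definition 2** (History). A case $l$ has the history $h=((t_1,a_1),\dots,(t_m,a_m))$, of depth $m$, if there are cases $l=l_1,\dots,l_m$ with these dates and statuses such that, for $r<m$, case $l_r$ was infected through a traceable exposure to $l_{r+1}$. A history is *admissible* if all its statuses are 0, or if Assumption 2b holds.

Let $C_j(h)$ be the set of cases with history $h$ and variant $j$, and let $N_j(h)$ be its size. Write $h_r=((t_r,a_r),\dots,(t_m,a_m))$, and write $(k,a,h)$ for $h$ with $(k,a)$ placed in front. Our estimator is the odds ratio among the cases of date $k$ whose source has history $h$:
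$$OR_k(h)=\frac{N_1(k,1,h)}{N_2(k,1,h)}\Bigg/\frac{N_1(k,0,h)}{N_2(k,0,h)}.$$
Its target $CSE_k(h)$ is the effect among the vaccinees exposed to such sources. That is, it uses the weights $A_{ik}\,\mathbb P\{E_{ik}\in C_1(h)\cup C_2(h)\mid\mathcal F_{k-1}\}$.

**Definition 3** (Exposure imbalance). Let $X^j_{ik}(h)=\sum_{l\in C_j(h)}c_{ik}(l,T_l)$. Add a fictitious individual $i=0$ with $c_{0k}\equiv1$, and put
$$\Delta_k(h)=\max_{0\le i,i'\le n}\log\frac{X^1_{ik}(h)/X^2_{ik}(h)}{X^1_{i'k}(h)/X^2_{i'k}(h)}.$$

By (1), the odds that $i$ is exposed to $C_1(h)$ rather than $C_2(h)$ are a constant multiple of $X^1_{ik}(h)/X^2_{ik}(h)$. Thus $\Delta_k(h)$ bounds the violation of the exposure ratio condition over all latent characteristics at once. Table 1 summarizes the results.

| Setting | Ancestors traced | Assumptions | Bias bound | Result |
|---|---|---|---|---|
| Any vaccination pattern | $m$ | 1, 2a, 3 | $b_m$ | Theorems 1, 2 |
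| Trial, separate generations | none | 1, 2a, 3, 4a | $0$ | Proposition 1 |
| Rollout, separate generations, constant effect $\delta$ | none | 1, 2, 3, 4a | $\lvert\delta\rvert(B-1)/2$ | Proposition 2 |
| Trial, overlapping generations, equally fit variants | none | 1, 2a, 3, 4b | $0$ | Proposition 3 |

*Table 1. Bias of the log odds ratio in a large and long epidemic. Assumption 4 is stated in Section 5.*

## 4. Identification from transmission chains

### 4.1. A finite-population bound

Fix $\beta\in(0,1)$ and put $x=\log(20n^2K^3/\beta)$. For a set $g$ of cases with variant counts $N_1(g)$ and $N_2(g)$, define the sampling term
$$s(g)=3\sqrt{Bx}\,\big\{N_1(g)^{-1/2}+N_2(g)^{-1/2}\big\}$$
if both counts are at least $4Bx$, and $s(g)=\infty$ otherwise. Inequalities are asserted only when their right sides are finite. All proofs are in the Appendix.

**Theorem 1** (Transmission balances exposure). *Suppose Assumptions 1, 2a and 3 hold. With probability at least $1-\beta$, the following inequalities hold simultaneously for all $k$, all $m$, and all admissible histories $h$ of depth $m$ that are dated before $k$ and occur with both variants:*
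$$\Delta_k(h)\le D(h):=b_m+2\sum_{r=1}^{m-1}\tau^{r-1}s(h_r),\tag{2}$$
$$\big|\log OR_k(h)-\log CSE_k(h)\big|\le D(h)+s(k,0,h)+s(k,1,h).\tag{3}$$

Apart from $B$ and $x$, the bounds involve only observed counts. They do not depend on how the vaccine was allocated, where the variants were seeded, how frailty is distributed, or how much fitter one variant is. Because they are simultaneous, $h$ may be chosen after seeing the data.

The bias factor $e^{b_m}$ starts at $B^2$, which is what a conventional sensitivity analysis would report, and tends to 1 geometrically. For $B=3$ it is $9$, $1.65$ and $1.13$ at depths 1, 3 and 5. For $B=9$ it is $81$, $1.54$ and $1.05$ at depths 1, 10 and 20.

By point identification we mean consistent estimation as a single epidemic grows. Consider a sequence of epidemics indexed by $N$, with $B$ fixed and $\log(nK)=O(\log N)$. Let
$$h^m=((k-1,0),\dots,(k-m,0)).$$
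A positivity condition on single links is enough.

**Corollary 1** (Point identification). *Suppose Assumptions 1, 2a and 3 hold, and let $m\to\infty$ with $m=o(\log N)$. Suppose there is $\kappa>0$ such that, with probability tending to one, for $j=1,2$ and $k-m\le t\le k-1$,*
$$N_j(t,0)\ge N,\qquad N_j(t+1,a,(t,0))\ge\kappa N_j(t,0).$$
*The second inequality is required for $a=0$, and also for $a=1$ when $t=k-1$. Then*
$$\log OR_k(h^m)-\log CSE_k(h^m)\to0\quad\text{in probability.}$$

The estimator uses neither $B$ nor $\kappa$.

### 4.2. Optimality

By the *case data* we mean the dates, statuses, variants and traced sources of all cases.

Long chains are rarer than short ones, since each link may be untraceable or pass through a vaccinee. For $\rho\in(0,1)$, call a sequence of epidemics *$\rho$-regular* if the following holds with probability tending to one: for every $m$ with $N\rho^m\ge\log^2N$, all counts appearing in (3) for $h=h^m$ are at least $N\rho^m$.

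**Theorem 2** (Exact constant and minimax rate). *Fix $B>1$.*

*(a) For each $m$ there are two sequences of epidemics satisfying Assumptions 1–3, with chains of at most $m$ ancestors, in which the sampling terms in (3) for $h^m$ tend to zero. In one sequence $\delta_k=-b_m$ and in the other $\delta_k=b_m$. The total variation distance between the laws of their case data tends to zero.*

*(b) Let*
$$\zeta=\frac{\log(1/\tau)}{2\log(1/\tau)+\log(1/\rho)}.$$
*In every $\rho$-regular sequence satisfying Assumptions 1, 2a and 3, a depth $m$ that depends only on $(N,B,\rho)$ gives*
$$\log OR_k(h^m)-\log CSE_k(h^m)=O_P\{(\log N/N)^\zeta\}.$$
*Conversely, there are $c>0$ and two $\rho$-regular sequences satisfying Assumptions 1–3 with the following property. For large $N$, every estimator of $\delta_k$ from the case data errs by at least $cN^{-\zeta}$, with probability at least $1/5$, in one of the two.*

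Thus $b_m$ is the exact worst-case error at depth $m$, even for an analyst who uses the entire transmission forest. Since $b_m\to\infty$ as $B\to\infty$, some condition on mixing is necessary.

## 5. Identification without tracing

When sources are not recorded, unusual exposures cannot be set aside, so the model must describe all of them.

**Assumption 4** (Closed epidemic). Every case after date 0 arises from an exposure $E_{ik}$ that obeys Assumptions 1 and 3, although its source need not be recorded. In addition, one of the following holds.

- **4a.** Separate generations: $\eta_k(t,a,j)=\eta_k(j)\,I(t=k-1)$, with $\eta_k(j)>0$.
- **4b.** Overlapping generations: $\eta_k(t,a,j)=I(k-L\le t\le k-1)$ for some integer $L$.

A vaccine effect on infectiousness that is common to the two variants can be absorbed in $c$.

Let $OR_k$ be the ordinary odds ratio among the cases of date $k$. The risk sets cancel in a ratio of cause-specific hazard ratios, so $OR_k$ is the empirical version of the identifying formula in Proposition 4 of Perényi and Stensrud (2024). Define $CSE_k$ and $\Delta_k$ as in Section 3, using all infectious cases as sources. Let $s(t)$ be the sampling term of all cases of date $t$, and $s(t,a)$ that of those with status $a$.

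### 5.1. Trials and the null hypothesis

Measure the part that vaccinees play in transmission by
$$v_t=\frac{N_1(t,1)}{N_1(t,0)}+\frac{N_2(t,1)}{N_2(t,0)}.$$

**Proposition 1.** *Suppose Assumptions 1, 2a, 3 and 4a hold. With probability at least $1-\beta$, for all $m\le k$ such that both variants occur at date $k-m$,*
$$|\log OR_k-\log CSE_k|\le\Delta_k+s(k,0)+s(k,1),$$
$$\Delta_k\le b_m+\sum_{r=1}^{m-1}\tau^{r-1}\{2s(k-r,0)+Bv_{k-r}\}.\tag{4}$$
*If Assumption 2b also holds, then on the same event*
$$\Delta_k\le b_m+\sum_{r=1}^{m-1}\tau^{r-1}\{2s(k-r)+\tau|\delta_{k-r}|\}.\tag{5}$$

For a trial inside a large epidemic that has run for many generations, every term of (4) is small. The exposure ratio condition is then a consequence of transmission. By (5), the same is true at any vaccine coverage under the null hypothesis $\delta_t\equiv0$.

*Remark 1.* A growing outbreak supplies the required generations by itself. Suppose both variants grow by a factor $R>1$ per generation from a few seeds to $N$ cases, and that the terms in $v_t$ or $\delta_t$ vanish. Taking $m$ as large as the counts allow gives
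$$\Delta_k=O\{(x/N)^{1/2}\}\ \text{ if }R\tau^2<1,\qquad \Delta_k=O\{(x/N)^{\log(1/\tau)/\log R}\}\ \text{ if }R\tau^2>1.$$
This is the threshold of Kesten and Stigum (1966), which also arises in network sampling (Rohe, 2019).

### 5.2. After a rollout

If coverage is high and the vaccine discriminates between the variants, each generation creates new imbalance.

**Proposition 2.** *Suppose Assumptions 1–3 and 4a hold with $\delta_t=\delta\ne0$ for all $t$. Up to the terms $b_m$ and $s$ of Proposition 1,*
$$\frac{3-B}{2}\le\frac{\log OR_k}{\delta}\le\frac{B+1}{2}.$$
*Neither constant can be improved.*

In a large and long epidemic, the ordinary odds ratio therefore points in the right direction when $B<3$. For every $B>3$ it can point in the wrong direction, however long the epidemic has run. Conditioning on histories removes this bias.

### 5.3. Overlapping generations

For chronic infections, generations overlap. Balance still arises without tracing if the variants are nearly equally fit in unvaccinated hosts. Let $f_{ik}$ be the share of variant 1 among the infectious cases, weighted by $c_{ik}$. It is the probability that an exposure of $i$ in interval $k$ is to variant 1.

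**Proposition 3.** *Suppose Assumptions 1, 2a, 3 and 4b hold. With probability at least $1-\beta$, the following is true whenever $k\ge(m+1)L$. Suppose each date $t$ with $k-(m+1)L<t<k$ has between $N$ and $N^+$ cases, at most a fraction $v$ of them vaccinated, and $|\log\gamma_{0,t}|\le\lambda$. Then, with $\epsilon=N/(BLN^+)$,*
$$\max_{i,i'}|f_{ik}-f_{i'k}|\le(1-\epsilon)^m+\frac{2L}{\epsilon}\Big(B\sqrt{x/N}+Bv+\frac\lambda4\Big).$$

If the right side tends to zero and neither variant becomes rare, then $\Delta_k\to0$.

## 6. On the relevance of the estimand

A challenge effect holds exposure fixed, whereas a vaccination program changes everyone's exposure. In homogeneous models, differential efficacy is known to drive selection between strains (McLean, 1995; Day et al., 2022). The next result shows that the link survives unknown contact patterns, depletion of susceptibles and behavioral responses.

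Consider two versions of an epidemic with the same cases through date $k_0$. Version 0 has no vaccination, and version 1 follows an arbitrary vaccination policy after $k_0$. Let $O_k^{(0)}$ and $O_k^{(1)}$ be the resulting odds of variant 1 among the cases of date $k$.

**Proposition 4** (Overall effect). *Suppose both versions satisfy Assumptions 1–3 and 4a with the same $B$, $\eta$ and $\gamma$. The quantities $e$, $c$ and $p$ may differ between them. Let $\varepsilon$ be the sum, over the two versions, of $\Delta_{k_0+1}+\sum_{t=k_0+1}^ks(t)$. With probability at least $1-2\beta$,*
$$\sum_{t=k_0+1}^k\min(\delta_t,0)-\varepsilon\;\le\;\log\frac{O_k^{(1)}}{O_k^{(0)}}\;\le\;\sum_{t=k_0+1}^k\max(\delta_t,0)+\varepsilon.$$
*If version 1 vaccinates everyone, then on the same event*
$$\Big|\log\frac{O_k^{(1)}}{O_k^{(0)}}-\sum_{t=k_0+1}^k\log CSE_t\Big|\le\varepsilon.$$

Proposition 1 controls $\Delta_{k_0+1}$. So in a large epidemic, $CSE_t$ is the factor by which universal vaccination multiplies the variant odds in each generation, with all indirect effects included.

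## 7. Testing and estimation

Suppose Assumptions 1–3 hold. A *stratum* of interval $k$ consists of a set of individuals and a set of sources that includes both variants, each determined by $\mathcal F_{k-1}$. Examples are the trial participants with all infectious cases as sources, and the whole population with sources $C_1(h)\cup C_2(h)$.

The stratum's table classifies, by status and variant, the members infected by these sources in interval $k$. Its imbalance $\Delta$ is the range of the members' log odds of exposure to sources of variant 1 rather than variant 2. Strata must be chosen so that no case can enter two tables.

**Proposition 5.**

*(a) Take the equal-tailed exact conditional $1-\alpha$ interval for the log odds ratio of one table, and extend it by $\Delta$ at each end. The result covers $\delta_k$ with probability at least $1-\alpha$. If $\Delta$ is replaced by its bound (2) or (4), the coverage is at least $1-\alpha-\beta$.*

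*(b) Suppose $\delta_k=\delta$ in all strata. Let $U$ and $V$ be the score and information of the conditional logistic likelihood at $\delta$. Suppose there are constants $\bar V\to\infty$ such that $V/\bar V\to1$ and $\bar V^{1/2}\max\Delta\to0$ in probability. Then $U/\sqrt V$ is asymptotically standard normal.*

For example, consider a trial with $M$ endpoints in a community where only participants are vaccinated and Assumption 4a holds. Suppose each variant has at least $N$ unvaccinated cases per generation, starting $m$ generations before the trial. By (4), the condition on $\Delta$ in (b) holds if $M\tau^{2m}$, $Mx/N$ and $M^{3/2}/N$ tend to zero, with $\beta\to0$. The usual time-stratified score test and interval are then valid without modification, and without knowledge of $B$.

## 8. Discussion

The exposure condition of sieve analysis can be derived from the transmission process. Any finite bound on contact preferences suffices, once ancestors are comparable in their dates and vaccination status. A trial provides this comparability under the conditions of Section 5, and tracing provides it in general. Theorem 1 extends to any pair among several variants, by treating exposures to the others as untraceable.

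The results have limits. Assumption 2a can fail when unmeasured prior immunity is variant specific. Some such assumption is unavoidable under arbitrary confounding, because the risks that vaccinees would have had without vaccination are never observed. The constants in the sampling terms are conservative, and Theorem 1 needs many long chains when $B$ is large. Section 5 applies the bound $B$ to all exposures, which describes steady partnerships poorly. Finally, we identify the ratio of the two variant specific effects and not each effect separately, and we have not applied the method to data.

## Appendix: Proofs

### A.1. Three lemmas

Put $\varphi(\Delta)=4\operatorname{artanh}\{\tau\tanh(\Delta/4)\}$. With $z=\tanh(\Delta/4)$,
$$\varphi'(\Delta)=\frac{\tau(1-z^2)}{1-\tau^2z^2}\in[0,\tau].$$
Also $\varphi(b_m)=b_{m+1}$ and $b_1=2\log B$. Hence
$$\varphi(b_m+u)\le b_{m+1}+\tau u\qquad(u\ge0).\tag{6}$$

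The first lemma is the sharp form of Birkhoff's inequality; see also Yanagawa (1984). We include a proof for completeness.

**Lemma 1.** *Let $\pi^1,\pi^2$ be nonnegative vectors with the same nonempty support, on which $\log(\pi^1_l/\pi^2_l)$ has range at most $\Delta$. For vectors $c,c'$ with entries in $[1,B]$,*
$$\log\frac{(c\cdot\pi^1)(c'\cdot\pi^2)}{(c\cdot\pi^2)(c'\cdot\pi^1)}\le\varphi(\Delta).$$

*Proof.* Draw $l$ with probability proportional to $c'_l\pi_l^2$. Put $U=\pi^1_l/\pi^2_l$ and $V=c_l/c'_l$. The ratio in the statement is $Q=\mathbb E(UV)/(\mathbb EU\,\mathbb EV)$. After rescaling, $U\in[1,H]$ with $H=e^\Delta$, and $V\in[1,B^2]$.

Round $U$ and $V$ at random to the endpoints of their ranges, without bias and independently given $l$. This leaves $Q$ unchanged. Let $p$ and $q$ be the probabilities of the upper endpoints. If $p\le q$, then
$$Q-1\le\frac{(H-1)(B^2-1)\,p(1-q)}{\{1+(H-1)p\}\{1+(B^2-1)q\}}.$$
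The right side decreases in $q$, so we may take $q=p$. The case $q\le p$ is symmetric. With $o=p/(1-p)$,
$$Q-1\le\frac{(H-1)(B^2-1)}{o^{-1}+H+B^2+HB^2o}\le\frac{(H-1)(B^2-1)}{(\sqrt H+B)^2}.$$
Therefore
$$\sqrt Q\le\frac{1+B\sqrt H}{B+\sqrt H}=\frac{1+\tau z}{1-\tau z},\qquad z=\tanh(\Delta/4).\qquad\square$$

A *group* of date $t\ge1$ is one of the following sets of cases infected through traceable exposures in interval $t$:

- those with history $(t,a,h)$, where $h$ is the history of some earlier case;
- those with status $a$;
- all of them.

A *row* is a vector $c_{ik}(\cdot,t)$ with $k>t$, or the constant vector 1. For a group $g$ and a row $c$, put
$$\pi_l^j=\mathbb P(l\in g,\ J_l=j\mid\mathcal F_{t-1}),\qquad X^j=\sum_lc_l\,I(l\in g,\ J_l=j),\qquad \mu^j=c\cdot\pi^j.$$

**Lemma 2.** *There is an event $\Omega$ of probability at least $1-\beta$ on which, for all groups, rows and variants,*
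$$\big|\sqrt{X^j}-\sqrt{\mu^j}\big|\le\sqrt{Bx}.\tag{7}$$
*On $\Omega$, if $s(g)<\infty$, then $\mu^1,\mu^2>0$ and*
$$|\log(X^1/X^2)-\log(\mu^1/\mu^2)|\le s(g).\tag{8}$$

*Proof.* Given $\mathcal F_{t-1}$, the rows and the list of groups are fixed. By Assumption 1, $Z=X^j/B$ is a sum of independent variables in $[0,1]$, with mean $\nu=\mu^j/B$.

The Chernoff bound for either tail at level $z$ is $\exp[-\{z\log(z/\nu)-z+\nu\}]$. From $\log u\le u-1$ with $u=\sqrt{\nu/z}$, we get
$$z\log(z/\nu)-z+\nu\ge(\sqrt z-\sqrt\nu)^2.$$
So (7) fails with conditional probability at most $2e^{-x}$.

Each case has at most $K$ histories before date $K$. At each of the $K$ dates there are therefore at most $2nK+3\le5nK$ groups. There are at most $nK$ rows and two variants. The total failure probability is at most $20n^2K^3e^{-x}=\beta$.

If $s(g)<\infty$, then $u_j=\sqrt{Bx/N_j(g)}\le1/2$. Since $X^j\ge N_j(g)$, (7) gives $|\sqrt{\mu^j/X^j}-1|\le u_j$. Hence
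$$|\log(\mu^j/X^j)|\le-2\log(1-u_j)\le3u_j.$$
Summing over $j$ gives (8). $\square$

**Lemma 3.** *Work on $\Omega$ and let $s(g)<\infty$. Suppose $\pi^1$ and $\pi^2$ have the same support, on which $\log(\pi_l^1/\pi_l^2)$ lies in an interval $I$. As the row varies, $\log(X^1/X^2)$ stays within distance $s(g)$ of $I$ and has range at most $\varphi(|I|)+2s(g)$.*

*Proof.* The ratio $\mu^1/\mu^2$ is a weighted mean of the ratios $\pi_l^1/\pi_l^2$, so its logarithm lies in $I$. By Lemma 1, that logarithm has range at most $\varphi(|I|)$. Now apply (8). $\square$

### A.2. Proof of Theorem 1

Work on $\Omega$. We prove (2) by induction on the depth, for all $k$ at once.

At depth one, $N_j(h)\le X^j_{ik}(h)\le BN_j(h)$. Hence $\Delta_k(h)\le2\log B=b_1$.

Now let $h=(t,a,h')$ be admissible with $D(h)<\infty$, and let $(t',a')$ be the first entry of $h'$. By Assumptions 1 and 3, the group with history $h$ has
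$$\pi_l^j=I(A_{lt}=a)\;e_{lt}\;\eta_t(t',a',j)\;X_{lt}^j(h')\;p_{lt}(a,j).\tag{9}$$
By Lemma 2, neither vector vanishes. So both values of $\eta_t$ are positive, and $h'$ occurs with both variants. Admissibility gives $p_{lt}(a,1)=\gamma_{a,t}p_{lt}(a,2)$. Thus $\pi^1$ and $\pi^2$ have the same support, on which
$$\frac{\pi_l^1}{\pi_l^2}=\gamma_{a,t}\,\frac{\eta_t(t',a',1)}{\eta_t(t',a',2)}\cdot\frac{X_{lt}^1(h')}{X_{lt}^2(h')}.$$
The exposure level, the susceptibility and the selection into vaccination have cancelled. The logarithm of the right side has range at most $\Delta_t(h')$. Lemma 3, the induction hypothesis and (6) give
$$\Delta_k(h)\le\varphi\{D(h')\}+2s(h)\le D(h).$$

We turn to (3). Let $w_i=\mathbb P\{E_{ik}\in C_1(h)\cup C_2(h)\mid\mathcal F_{k-1}\}$. The probabilities of exposure to the two variants are $w_i\omega_i/(1+\omega_i)$ and $w_i/(1+\omega_i)$. Here the odds $\omega_i$ lie in an interval $[\omega_-,\omega_+]$ with $\log(\omega_+/\omega_-)\le\Delta_k(h)$.

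Let $\nu_j(a)$ be the conditional mean of $N_j(k,a,h)$. Bounding $\omega_i/(1+\omega_i)$ and $1/(1+\omega_i)$ by their extreme values gives
$$\omega_-\Gamma_a\le\frac{\nu_1(a)}{\nu_2(a)}\le\omega_+\Gamma_a,\qquad\Gamma_a=\frac{\sum_{i:A_{ik}=a}w_i\,p_{ik}(a,1)}{\sum_{i:A_{ik}=a}w_i\,p_{ik}(a,2)}.$$
Assumption 2a gives $\Gamma_0=\gamma_{0,k}$. Applied to the risks that the vaccinees would have had without vaccination, it also gives $CSE_k(h)=\Gamma_1/\gamma_{0,k}$.

Hence the log odds ratio of the four means is within $\Delta_k(h)$ of $\log CSE_k(h)$. Apply (8), with the constant row, to the groups $(k,0,h)$ and $(k,1,h)$, and use (2). $\square$

### A.3. Proof of Corollary 1

Take $\beta=1/N$, so that $x=O(\log N)$. Work on the intersection of $\Omega$ with the event in the statement. Write $\nu_j(\cdot)$ for the conditional mean of $N_j(\cdot)$.

Let $h$ be a history whose first entry is $(t,0)$, and let $(t,a)$ be one of the pairs in the statement. We have $X^j_{l,t+1}(h)\ge N_j(h)$ and $X^j_{l,t+1}(t,0)\le BN_j(t,0)$. Therefore (9) gives
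$$\nu_j(t+1,a,h)\ge\frac{N_j(h)}{BN_j(t,0)}\,\nu_j(t+1,a,(t,0)).$$

By (7), if a count or its mean is at least $4Bx$, then the other is at least a quarter of it. For large $N$ it follows that $\nu_j(t+1,a,h)\ge\kappa N_j(h)/(4B)$. Whenever this lower bound is at least $4Bx$,
$$N_j(t+1,a,h)\ge\frac{\kappa N_j(h)}{16B}.$$

By induction from date $k-m$, every count in (3) is at least $N\min\{1,\kappa/(16B)\}^m=N^{1-o(1)}$. The sampling terms therefore tend to zero uniformly. Their coefficients are summable, and $b_m\to0$. $\square$

### A.4. Proof of Theorem 2

**Upper bound.** Take $\beta=1/N$, and let $m$ be the largest integer with $(\rho\tau^2)^m\ge\log N/N$. Then $N\rho^m\ge\tau^{-2m}\log N$, which exceeds $\log^2N$ and $4Bx$ for large $N$. By regularity, each sampling term in (3) is $O(\tau^m)$ with probability tending to one. So is $b_m$. Finally, $\tau^m=O\{(\log N/N)^\zeta\}$.

**Construction.** The lower bounds use a broadcast process on the transmission forest (Evans et al., 2000). Take $m\le k=K$ and $\rho\in(0,1]$. Put $y=\tau^m$, $M=32N$, $\sigma_1=1$ and $\sigma_2=-1$. Each individual has a latent sign $G_i\in\{-1,1\}$. For all dates $u>t$, set
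$$c_{iu}(l,t)=\frac{1+\tau G_iG_l}{1-\tau}\in\{1,B\},\qquad\eta_u(t,a,j)=I(t=u-1).$$

There are $N^3$ places at each date before $k$, and $M$ places at date $k$. Each place is reserved for two individuals of opposite signs, in random order. Drawing the sign of a place decides which of the two occupies it; the other is never exposed. The draws for date $t$ are made independently across places and belong to $\mathcal F_{t-1}$.

- All places at date 0 are *roots*, meaning cases without a traceable source. Each place at dates $1,\dots,k-1$ is a root with probability $1-\rho$.
- A root of date $k-r$ has a uniformly random variant $J$. Given $J$, its sign has mean $\sigma_J\tau^{m-r}$ if $r\le m$, and mean zero otherwise.
- Any other place of date $t$ receives the sign $g$ with probability $N^{-3}\sum_l(1+\tau gG_l)/2$, where $l$ runs over the cases of date $t-1$. Its occupant is exposed with probability one, to a source drawn according to (1).
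- Before date $k$, nobody is vaccinated and every exposure infects. At date $k$, exposure of a person with sign $G$ to variant $j$ infects with probability $(1-G\sigma_jy)/2$.

In the first world, the persons with $G=1$ are vaccinated at date $k$. In the second world, those with $G=-1$ are. In each world the last rule defines risks $p_{ik}(a,j)$ that do not depend on $i$. Assumptions 1–3 hold, and $\delta_k$ equals $-b_m$ in the first world and $b_m$ in the second.

**Distance between the worlds.** A place that is not a root has source $l$ and sign $g$ with joint probability $N^{-3}(1+\tau gG_l)/2$. Equivalently, it picks its source uniformly and then copies the source's sign with probability $(1+\tau)/2$.

Let $\mathcal G$ be the forest of all exposures, with dates and variants but without signs. It has the same law in both worlds. Two given ancestral lines meet with probability at most $k/N^3$. Hence the $M$ final places have distinct roots, except with probability at most $M^2k/N^3$.

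Condition on a forest with distinct roots. The final signs are then independent. Consider a final place exposed to variant $j$, whose root has date $k-r$. Its sign has mean $\sigma_jy$ if $r\le m$, and mean zero otherwise. The probability that it becomes a case and has sign $g$ is
$$\frac{1-y^2}{4}\quad\text{if }r\le m,\qquad\qquad\frac{1-g\sigma_jy}{4}\quad\text{if }r>m.$$

The case data are determined by $\mathcal G$ and the $M$ outcomes, each of which is "no case", "vaccinated case" or "unvaccinated case". Changing the world replaces $g$ by $-g$. For $r\le m$ the law of the outcome is unchanged. For $r>m$ the Kullback–Leibler divergence between its two laws is $y\operatorname{artanh}y$.

The expected number of final places with $r>m$ is $M\rho^mI(m<k)$. Pinsker's and Jensen's inequalities bound the total variation distance between the worlds by
$$\frac{M^2k}{N^3}+\Big\{\tfrac12M\rho^m\,y\operatorname{artanh}(y)\,I(m<k)\Big\}^{1/2}.\tag{10}$$

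**Counts.** Fix a depth $d\le k$. Each of the four counts $N_j(k,a,h^d)$ is a sum of $M$ indicators with means at least $\rho^d(1-y)/8$. Each earlier count in (3) is a sum of $N^3$ indicators with means at least $\rho^d/2$.

Each indicator depends on one ancestral line, and two lines evolve independently until they meet. Covariances are therefore at most $k/N^3$. By Chebyshev's inequality, with $y$ bounded away from 1, the probability that some count for $h^d$ falls below half its mean is
$$O\Big(\frac1{N\rho^d}+\frac{k^2}{N^3\rho^{2d}}\Big).\tag{11}$$

**Part (a).** Take $k=m$ and $\rho=1$. By (11), all counts are at least a constant multiple of $N$ with probability tending to one. The sampling terms with $\beta=1/N$ therefore vanish. The bound (10) tends to zero.

**Part (b).** Take $k=\lceil\log N/\log(1/\rho)\rceil$, and let $m$ be the smallest integer with $M(\rho\tau^2)^m\le1/4$. For large $N$ we have $m<k$ and $y\le1/2$.

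Half the mean of each count for $h^d$ is then at least $N\rho^d$. The sum of (11) over all $d$ with $N\rho^d\ge\log^2N$ tends to zero. Thus both sequences are $\rho$-regular.

Since $\operatorname{artanh}y\le2y$, the bound (10) is at most $1/2+o(1)$. For any estimator $\hat\delta$,
$$\mathbb P_1(\hat\delta\ge0)+\mathbb P_2(\hat\delta<0)\ge1/2-o(1).$$
So in one of the worlds the error is at least $b_m$ with probability at least $1/5$. By the minimality of $m$,
$$b_m\ge4\tau^m\ge4\Big(\frac{\rho\tau^2}{128N}\Big)^\zeta.\qquad\square$$

### A.5. Proof of Proposition 1

Work on $\Omega$. The first inequality follows as in the proof of (3), with all cases of date $k-1$ as sources.

Write $X^j_{lt}$ for the weighted count of all variant $j$ cases of date $t-1$. The unvaccinated cases of date $t$ form a group with
$$\pi_l^j=I(A_{lt}=0)\,e_{lt}\,\eta_t(j)\,X^j_{lt}\,p_{lt}(0,j).$$
By Lemma 3, the log ratio of their weighted counts has range at most $\varphi(\Delta_t)+2s(t,0)$. Adding the vaccinated cases multiplies the weighted count of variant $j$ by a factor between 1 and $1+BN_j(t,1)/N_j(t,0)$. Therefore
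$$\Delta_{t+1}\le\varphi(\Delta_t)+2s(t,0)+Bv_t.$$
Start from $\Delta_{k-m+1}\le b_1$ and iterate with (6). This gives (4).

Under 2b, the group of all cases of date $t$ satisfies
$$\log\frac{\pi_l^1}{\pi_l^2}=\log\frac{\gamma_{0,t}\,\eta_t(1)}{\eta_t(2)}+A_{lt}\delta_t+\log\frac{X_{lt}^1}{X_{lt}^2}.\tag{12}$$
The range of (12) is at most $\Delta_t+|\delta_t|$. Hence
$$\Delta_{t+1}\le\varphi(\Delta_t)+\tau|\delta_t|+2s(t),$$
and iteration gives (5). $\square$

### A.6. Proof of Proposition 2

In (5), $\sum_r\tau^r|\delta|\le|\delta|\tau/(1-\tau)=|\delta|(B-1)/2$. This gives the bounds.

For sharpness, take $\delta>0$ and $u=\tanh(\delta/4)$. Use the two signs and the weights $c$ of Section A.4. Start with equally many cases of each sign and variant. In each interval, expose $N$ new persons of each sign and vaccinate those with $G=1$. Let
$$p_{it}(1,j)=\frac{1+\sigma_ju}2,\qquad p_{it}(0,j)=\frac{1-\sigma_ju}2,$$
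so that $\delta_t=\delta$.

Let $N\to\infty$. By the law of large numbers and induction on $t$, the two signs have equal limiting numbers of cases. Their log odds of exposure to variant 1 tend to $\pm d_t/2$, and the log odds among their cases tend to $\pm(d_t+\delta)/2$, where
$$d_1=0,\qquad d_{t+1}=\varphi(d_t+\delta).$$
Thus $\log OR_k\to\delta+d_k$. If in the last interval the persons with $G=-1$ are vaccinated instead, then $\log OR_k\to\delta-d_k$.

The sequence $d_k$ increases, and $d_k/\delta\to\tau+\dots+\tau^{k-1}$ as $\delta\downarrow0$. Hence $d_k/\delta$ is arbitrarily close to $(B-1)/2$ for small $\delta$ and all large $k$. $\square$

### A.7. Proof of Proposition 3

Let $C(t)$ be the set of cases of date $t$. Given $\mathcal F_{t-1}$ and $C(t)$, their variants are independent. Let $q_l$ be the conditional probability that $J_l=1$. For an unvaccinated case, the odds of $q_l$ are $\gamma_{0,t}$ times the odds of $f_{lt}$. At the dates in the statement this gives $|q_l-f_{lt}|\le\lambda/4$.

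Hoeffding's inequality and a union bound show that, with probability at least $1-\beta$, for all dates and rows,
$$\Big|\sum_{l\in C(t)}c_{iu}(l,t)\{I(J_l=1)-q_l\}\Big|\le B\sqrt{x\,|C(t)|}.$$
Let $P_{iu}(l)$ be the weights $c_{iu}(l,T_l)$, normalized over the cases of dates $u-L,\dots,u-1$. For $k-mL<u\le k$, vaccinated cases carry total weight at most $Bv$, and therefore
$$\Big|f_{iu}-\sum_lP_{iu}(l)f_{lT_l}\Big|\le\theta:=B\sqrt{x/N}+Bv+\lambda/4.$$

Fix $t\in\{k-mL,k-(m-1)L,\dots,k-L\}$. Let $f_-$ and $f_+$ be the extremes of $f_{iu}$ over all $i$ and $t-L<u\le t$, and put $W_t=f_+-f_-$. Let $\bar f$ be the mean of $f_{lt}$ over $l\in C(t)$.

For $u=t+r$ with $1\le r\le L$, every $l\in C(t)$ has $P_{iu}(l)\ge1/(BLN^+)\ge\epsilon/|C(t)|$. Induction on $r$ gives
$$\epsilon\bar f+(1-\epsilon)f_--r\theta\le f_{i,t+r}\le\epsilon\bar f+(1-\epsilon)f_++r\theta.$$
Hence $W_{t+L}\le(1-\epsilon)W_t+2L\theta$. Iterate from $W_{k-mL}\le1$. $\square$

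### A.8. Proof of Proposition 4

Work on the event $\Omega$ of each version. In either version, let $I_t$ be the smallest interval containing $\log(X^1_{i,t+1}/X^2_{i,t+1})$ for $i=0,\dots,n$. At $t=k$ use only $i=0$. Then $\log O_t\in I_t$, and $|I_{k_0}|=\Delta_{k_0+1}$.

By (12) and Lemma 3,
$$I_t\subseteq I_{t-1}+\log\frac{\gamma_{0,t}\,\eta_t(1)}{\eta_t(2)}+S_t+[-s(t),s(t)].$$
Here $S_t=\{0\}$ without vaccination, $S_t=\{\delta_t\}$ under universal vaccination, and $S_t=[\min(\delta_t,0),\max(\delta_t,0)]$ under any policy.

Iterate from $k_0$ to $k$ and subtract the two versions. The initial odds and the terms in $\gamma_{0,t}$ and $\eta_t$ cancel. $\square$

### A.9. Proof of Proposition 5

Condition on $\mathcal F_{k-1}$ and on which individuals enter each table of interval $k$. Their variants are independent. Within a table, the odds of variant 1 are proportional to $e^{\delta_kA_{ik}}z_i$, with $z_i\in[1,e^\Delta]$.

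Condition also on the table's total $n'$ of variant 1. Let $T$ be its number of vaccinated cases of variant 1. Then
$$\mathbb P(T=t)\propto e^{\delta_kt}\,S^1_t\,S^0_{n'-t},$$
where $S^a_t$ is the elementary symmetric polynomial of degree $t$ in the $z_i$ of the $n_a$ cases with status $a$.

Counting the ways to add one element to a subset of size $t$ gives
$$\frac{S^a_{t+1}}{S^a_t}\in\frac{n_a-t}{t+1}\,[1,e^\Delta].$$
So the law of $T$ lies, in the likelihood ratio order, between the noncentral hypergeometric laws with log odds ratios $\delta_k-\Delta$ and $\delta_k+\Delta$.

**Part (a).** By this ordering, the upper-tail exact test of the value $\delta_k+\Delta$ rejects with probability at most $\alpha/2$. So does the lower-tail test of $\delta_k-\Delta$. Inverting the tests proves the first claim. The bounds on $\Delta$ fail with probability at most $\beta$, which proves the second.

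**Part (b).** For each table let
$$\Lambda(\theta)=\log\sum_t\binom{n_1}{t}\binom{n_0}{n'-t}e^{\theta t}.$$
Then $U=\sum\{T-\Lambda'(\delta)\}$ and $V=\sum\Lambda''(\delta)$, with sums over tables.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), and exponential tilting preserves this property. Hence $|\Lambda'''|\le\Lambda''$, and for $|u|\le2$,
$$\Lambda'(\delta+u)-\Lambda'(\delta)=\Lambda''(\delta)\{u+O(u^2)\}.$$

Let $\Psi$ be the true conditional cumulant generating function of $T-\Lambda'(\delta)$. Tilting preserves the likelihood ratio order, so $\Psi'(\lambda)+\Lambda'(\delta)$ lies between $\Lambda'(\delta+\lambda-\Delta)$ and $\Lambda'(\delta+\lambda+\Delta)$. For $|\lambda|\le 1$ and $\Delta\le1$ it follows, with absolute constants, that
$$\Psi(\lambda)=\Lambda''(\delta)\{\lambda^2/2+O(|\lambda|^3+|\lambda|\Delta)\}.$$

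Reveal the tables in time order, revealing the members and margins of an interval's tables before their values of $T$. Stop before the first table at which the accumulated information would exceed $2\bar V$, or at which $\Delta>\bar V^{-1/2}$. With probability tending to one, no table is omitted.

Fix a real $z$ and put $\lambda=z/\sqrt{\bar V}$. For the stopped sums,
$$\mathbb E\exp\Big\{\lambda U-\sum\Psi(\lambda)\Big\}=1.$$
Moreover, $\sum\Psi(\lambda)$ is uniformly bounded and tends to $z^2/2$ in probability. The same identity at $2z$ shows that $e^{\lambda U}$ is bounded in $L^2$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\lambda U}\to e^{z^2/2}$.

Thus $U/\sqrt{\bar V}$ is asymptotically standard normal, and so is $U/\sqrt V$. $\square$
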